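# Sharp Anticoncentration for Gaussian Vectors Projected onto a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference under a ridge constraint leads to Gaussian vectors projected onto a Euclidean ball. Alvarez and Orestes (2023) bound the probability that such a vector falls near the boundary of a hyperrectangle. This paper determines how far their bound can be improved.

For a centered Gaussian vector in $\mathbb R^d$ with positive variances and effective rank at least three, we prove a bound that is linear in the width of the boundary layer. An explicit index of the covariance spectrum replaces the factor $\sqrt{\log d}$ of Nazarov's inequality. For every such spectrum with at most $d/2$ nonzero eigenvalues, we construct a covariance matrix that attains the bound up to a universal constant. It does so at every width, and at every radius up to half the root mean square norm of the vector.

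The index ranges in order from $\sqrt{\log d}$ to $d$. In the same setting, it also determines how accurate a strong approximation must be to survive the projection. As an application, we exhibit sample means that obey the central limit theorem over hyperrectangles, but whose projections violate it once $d/\sqrt n\to\infty$.

Keywords: anticoncentration; Nazarov's inequality; strong approximation; ridge constraints; self-normalization.

## 1 Introduction

Consider the random vector

$$X=\Pi_M(Z):=\frac{MZ}{M\vee\|Z\|},\qquad Z\sim\mathcal N(0,\Sigma),\tag{1}$$

the Euclidean projection of a $d$-dimensional Gaussian vector onto the centered ball of radius $M$. It is the Gaussian counterpart of a norm-constrained estimator. When the constraint binds, it is also a multiple of $Z$ studentized by a standard deviation pooled from its own coordinates. Simultaneous inference based on $X$ requires that $X$ rarely fall near the boundary of a hyperrectangle.

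Without the projection, the inequality of Nazarov (2003) settles the matter. A boundary layer of width $\epsilon$ has probability at most $C\epsilon\sqrt{\log d}/\underline\sigma$, where $\underline\sigma^2$ is the smallest variance, whatever the dependence. Alvarez and Orestes (2023), henceforth AO, extend this inequality to (1) in order to study ridge-regularized quantile mixtures. Their Lemma 3 compares $Z/\|Z\|$ with $Z/\psi$, where $\psi^2=\operatorname{tr}\Sigma$. The comparison leaves a remainder that does not shrink with $\epsilon$, and that is small only if the effective rank $\psi^2/\|\Sigma\|$ is large or the constraint rarely binds. In their Remark 6, it leads to the requirement $d/n\to0$, up to logarithms.

We show that part of this loss is real, and we compute it. Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $\Sigma/\psi^2$, and put

$$\Lambda_d=\Big(\lambda_d+\lambda_d^2\sum_i a_i^2\Big)^{1/2},\qquad\text{where }\lambda_d>0\text{ solves }\prod_{i\ge2}(1+\lambda_da_i)=d^2.\tag{2}$$

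If the effective rank is at least three, Nazarov's inequality holds for $X$ with $(1\vee\psi/M)\Lambda_d$ in place of $\sqrt{\log d}$, and with no remainder. For each such spectrum of rank at most $d/2$, and for $M\le\psi/2$, this factor is optimal up to a universal constant. The index has the order $\sqrt{\log d}$ exactly when $\sum_ia_i^2\lesssim1/\log d$. It has the order $(\log d)^\alpha$ when the eigenvalues decay like $i^{-\alpha}$ with $\alpha>1$, and it is a power of $d$ when the rank is fixed.

The difficulty is that the preimage of a hyperrectangle under $\Pi_M$ need not be convex. It is cut out by quadratic cones, and the ratios $Z_j/\|Z\|$ have critical points. The bounds of Götze et al. (2019) for balls, and the curvature-based bounds of Chernozhukov and Koike (2026) for convex sets, therefore do not apply directly. The revised version of AO (Alvarez and Orestes, 2026) handles the ball constraint through its Lagrange multiplier. We know of no earlier sharp inequality for (1).

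The closest sharp results come from convex geometry. For $k$ equal eigenvalues, $\Lambda_d$ contains the factor $d^{2/(k-1)}$, which governs the approximation of the $k$-dimensional ball by polytopes with $d$ facets. Ludwig et al. (2006) proved the lower bound for that problem, and Kur (2020) matched it with random half-spaces; see also Gorodzha et al. (2026). Our results cover unequal eigenvalues and arbitrary thresholds, and bound the probability of every layer, however thin.

Our upper bound counts boundary crossings along random lines, in the spirit of Kane (2011), with the direction of the line adapted to the spectrum. Near critical points we use a change of measure, or the normal rays of Ball (1993) and Nazarov (2003). Our lower bound starts from random half-spaces, as Kur's construction does, and prunes them by a likelihood-ratio rule of the kind used in random coding.

**Overview** Section 2 defines the index and computes it in examples. Section 3 states the upper and lower bounds. Section 4 treats ridge constraints and sample means, and Section 5 concludes. The Appendices contain the proofs.

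## 2 A spectral index

Throughout, $c$ and $C$ denote positive universal constants, which may change between occurrences. We write $\psi^2=\operatorname{tr}\Sigma$ and $\underline\sigma^2=\min_j\Sigma_{jj}$. The *spectrum* $a=(a_1\ge\dots\ge a_m>0)$ lists the nonzero eigenvalues of $\Sigma/\psi^2$, so that $\sum_ia_i=1$.

**Assumption 1.** $\underline\sigma>0$ *and* $a_1\le1/3$.

The assumption implies $d\ge m\ge3$.

**Definition 1.** For $\lambda>0$, let

$$D(\lambda)=\prod_{i\ge2}(1+\lambda a_i),\qquad \Lambda(\lambda)=\Big(\lambda+\lambda^2\sum_ia_i^2\Big)^{1/2}.$$

The *index* of $a$ is $\Lambda_d(a)=\Lambda(\lambda_d)$, where $D(\lambda_d)=d^2$.

Since $D(\lambda)\le e^\lambda$, we have $\Lambda_d^2\ge\lambda_d\ge2\log d>2$. The next lemma says that flattening the spectrum lowers the index.

**Lemma 1.** *If $\tilde a$ is majorized by $a$, then $\Lambda_d(\tilde a)\le\Lambda_d(a)$.*

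*Proof.* Pad the two vectors with zeros to a common length. The function $\log D(\lambda)=\min_j\sum_{i\ne j}\log(1+\lambda a_i)$ is symmetric and concave in $a$, and $\sum_ia_i^2$ is symmetric and convex. Hence neither $\lambda_d$ nor $\sum_ia_i^2$ increases on passing from $a$ to $\tilde a$. □

**Example 1** (Equal eigenvalues)**.** If $a_1=\dots=a_k=1/k$ with $k\ge3$, then $\lambda_d=k(d^{2/(k-1)}-1)$, and

$$\Lambda_d\asymp\sqrt{k\wedge\log d}\;\,d^{2/(k-1)}.$$

By Lemma 1, this is the largest index among spectra of effective rank at least $k$. In particular, $\Lambda_d\le\sqrt3\,d$ under Assumption 1.

**Example 2** (Nazarov's order)**.** Let $s=\sum_ia_i^2$. Under Assumption 1, $\Lambda_d=O(\sqrt{\log d})$ if and only if $s=O(1/\log d)$. Necessity follows from $\Lambda_d^2\ge4s\log^2d$. For sufficiency, note that the eigenvalues with $i\ge2$ and $a_i\le3s$ sum to at least $1/3$. Concavity of the logarithm then gives $2\log d\ge(9s)^{-1}\log(1+3s\lambda_d)$, so $\lambda_d=O(\log d)$.

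**Example 3** (Decaying eigenvalues)**.** Let $m=\lfloor d/2\rfloor$ and suppose Assumption 1 holds. Constants here may depend on the decay profile. If $a_i\asymp i^{-\alpha}$ with $\alpha>1$, then $\log D(\lambda)\asymp\lambda^{1/\alpha}$ for $1\le\lambda\le m^\alpha$, so

$$\Lambda_d\asymp(\log d)^\alpha.$$

If $a_i\asymp e^{-\alpha i}$ with $\alpha>0$, then $\log D(\lambda)=(\log\lambda)^2/(2\alpha)+O(\log\lambda)$ for $2\le\lambda\le e^{\alpha m}$, so

$$\Lambda_d\asymp\exp\big(2\sqrt{\alpha\log d}\big).$$

## 3 Main results

Write a hyperrectangle as $R=\{F_R\le0\}$, with $F_R(x)=\max_{l\le q}(b_l'x-c_l)$. Here the $b_l$ are signed coordinate vectors, one for each of the $q\le2d$ finite endpoints. We study

$$\mathcal L_M(\epsilon)=\sup_R\mathbb P\big[|F_R(\Pi_MZ)|\le\epsilon\big],\qquad \rho_M(\hat Z,Z)=\sup_R\big|\mathbb P[\Pi_M\hat Z\in R]-\mathbb P[\Pi_MZ\in R]\big|.$$

The first is the anticoncentration function in AO's Appendix B. The second is the error made by using $\Pi_MZ$ to approximate the law of $\Pi_M\hat Z$.

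### 3.1 Upper bounds

**Proposition 1.** *Under Assumption 1, for all $M,\epsilon>0$,*

$$\mathcal L_M(\epsilon)\le C\,\frac{\epsilon}{\underline\sigma}\Big(1\vee\frac\psi M\Big)\Lambda_d.$$

*Proof.* See Appendix A.5. □

The factor $\psi/M$ reflects the shrinkage of $Z$. An approximation error is shrunk as well, and the factor disappears from the next result.

**Proposition 2.** *Under Assumption 1, for every random vector $\hat Z$ on the same probability space as $Z$ and every $\delta>0$,*

$$\sup_{M>0}\rho_M(\hat Z,Z)\le\mathbb P\big[\|\hat Z-Z\|>\delta\big]+C\,\frac{\delta}{\underline\sigma}\,\Lambda_d.$$

*Proof.* See Appendix A.6. □

**Remark 1** (The rank condition)**.** Some bound on $a_1$ is needed. If $\Sigma$ has rank one, then $X$ has atoms. If $\Sigma=I_2$, then $\mathbb P[X_1\ge M-\epsilon]$ is of order $\sqrt\epsilon$, so no bound linear in $\epsilon$ holds at $a_1=1/2$.

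### 3.2 Lower bounds

**Proposition 3.** *Let $a$ be any spectrum with $a_1\le1/3$ and $m\le d/2$. There is a $d\times d$ covariance matrix with spectrum $a$ and $\underline\sigma>0$ such that the following hold for every $0<M\le\psi/2$.*

1. *For every $\epsilon>0$,*
$$\mathcal L_M(\epsilon)\ge c\min\Big\{1,\ \frac{\epsilon}{\underline\sigma}\frac\psi M\Lambda_d\Big\}.$$
2. *For every $\delta>0$, there is a random vector $\hat Z$ with $\|\hat Z-Z\|\le\delta$ and*
$$\rho_M(\hat Z,Z)\ge c\min\Big\{1,\ \frac{\delta}{\underline\sigma}\Lambda_d\Big\}.$$

*Proof.* See Appendix B. □

**Remark 2** (The sense of optimality)**.** The index is the exact worst-case order among covariance matrices with a given spectrum. A particular matrix may behave better. The matrix we construct is singular and has unequal variances. Section 4.2 gives an example with equal variances.

## 4 Theoretical applications

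### 4.1 Ridge constraints

When the Hessian of AO's quadratic criterion is a multiple of the identity, their ridge estimator is the Euclidean projection of the unconstrained one. If the target weights are also zero, the scaled estimator has the form $\Pi_M\hat Z$. This is the geometry of their Appendix B. Propositions 2 and 3 give the exact condition under which a strong approximation justifies inference in this setting.

**Corollary 1.** *Let $\Sigma_n$ satisfy Assumption 1, with dimension $d=d_n$, smallest variance $\underline\sigma_n^2$ and spectrum $a^{(n)}$. If $\|\hat Z_n-Z_n\|/\underline\sigma_n=O_{\mathbb P}(\delta_n)$ and $\delta_n\Lambda_d(a^{(n)})\to0$, then $\sup_M\rho_M(\hat Z_n,Z_n)\to0$.*

*Conversely, suppose the spectra have rank at most $d/2$ and $\delta_n\Lambda_d(a^{(n)})\not\to0$. Then the conclusion fails for some covariance matrices with these spectra and some $\hat Z_n$ with $\|\hat Z_n-Z_n\|/\underline\sigma_n\le\delta_n$.*

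For $\delta_n=n^{-1/2}$, Examples 1–3 give the following conditions.

| Spectrum | Condition in Corollary 1 |
|---|---|
| $\sum_ia_i^2=O(1/\log d)$ | $\log d=o(n)$ |
| $a_i\asymp i^{-\alpha}$, $\alpha>1$ | $\log d=o(n^{1/(2\alpha)})$ |
| $a_i\asymp e^{-\alpha i}$ | $\log n-4\sqrt{\alpha\log d}\to\infty$ |
| $k\ge3$ equal eigenvalues, $k$ fixed | $d=o(n^{(k-1)/4})$ |

The condition $d/n\to0$ is thus far too strong in the first three rows. In the last row it is exact for $k=5$, and too weak for $k=3,4$.

### 4.2 Sample means

The vector $\hat Z$ in Proposition 3 is chosen adversarially. The growth rate in the last row of the table also causes failure for ordinary sample means.

**Proposition 4.** *Fix $k\ge3$. Let $d=d_n$ be a multiple of $2k$, with $d/n^{(k-1)/4}\to\infty$ and $\log d=o(n)$, and let $M=o(\sqrt d)$. For each $n\ge k$ there are i.i.d. centered vectors $\xi_1,\dots,\xi_n$ in $\mathbb R^d$ with uniformly sub-Gaussian coordinates, whose covariance $\Sigma$ has diagonal entries $1+1/n$ and effective rank at least $k$, such that $\hat Z=n^{-1/2}\sum_i\xi_i$ and $Z\sim\mathcal N(0,\Sigma)$ satisfy*

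$$\sup_R\big|\mathbb P[\hat Z\in R]-\mathbb P[Z\in R]\big|\to0,\qquad\liminf_n\rho_M(\hat Z,Z)\ge\frac1{2e}.$$

*Proof.* See Appendix C. □

We do not claim that $n^{(k-1)/4}$ is the smallest dimension at which sample means can fail.

## 5 Conclusion

Projection onto a ball replaces the $\sqrt{\log d}$ of Nazarov's inequality by the index (2). This holds whenever the effective rank is at least three, and it is optimal for every such spectrum of rank at most $d/2$. Our results concern centered vectors and Euclidean projections. AO's general ridge problem also allows a nonzero center and a non-Euclidean metric, and we leave the sharp bound for that problem open.

# Appendices

## A Proof of the upper bounds

### A.1 Notation and a reduction

Let $A=\operatorname{diag}(a_1,\dots,a_m)$ and $S(x)=(x'Ax)^{1/2}$. Let $g\sim\mathcal N(0,I_m)$, with density $\varphi$. Given vectors $v_1,\dots,v_q$ and reals $t_1,\dots,t_q$, define

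$$Y_j(x)=\frac{v_j'x}{S(x)},\qquad W(x)=\max_{j\le q}\,(Y_j(x)-t_j),$$

and let $J(x)$ be the smallest maximizing index. Propositions 1 and 2 will follow from the next lemma.

**Lemma 2.** *If $a_1\le1/3$, $q\le2d$ and $\min_j\|v_j\|\ge\sigma>0$, then $\mathbb P[|W(g)|\le\epsilon]\le C\epsilon\Lambda_d/\sigma$.*

Dividing each pair $(v_j,t_j)$ by $\|v_j\|$ produces a maximum $\tilde W$ with $|\tilde W|\le|W|/\sigma$. We therefore assume $\|v_j\|=1$ until the end of Appendix A.4.

We use three standard facts.

- **(N)** Nazarov's inequality (Chernozhukov et al., 2017, Theorem 1). If $\xi$ is centered Gaussian in $\mathbb R^q$ with variances at least $\sigma^2$, then $\mathbb P[\xi\le y+\epsilon\mathbf 1]-\mathbb P[\xi\le y]\le\epsilon(\sqrt{2\log q}+2)/\sigma$ for all $y$.
- **(G)** Every Gaussian vector $\xi$, centered or not, satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. By Paley–Zygmund, $\mathbb P[\|\xi\|^2\ge\mathbb E\|\xi\|^2/4]\ge3/16$.
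- **(Q)** If the quadratic part of a quadratic polynomial $f$ on $\mathbb R^2$ has eigenvalues at least $\eta>0$, then $f(\zeta)$ has density at most $1/(2\eta)$ for standard normal $\zeta$. Indeed, the area of $\{f\le y\}$ grows at rate at most $\pi/\eta$.

Fix $\lambda\ge6$ and put $N_\lambda=\sum_i\lambda a_i/(1+\lambda a_i)$. Then

$$N_\lambda\ge\frac{\lambda}{1+\lambda a_1}\ge2,\qquad N_\lambda\ge\frac{2\lambda/3}{1+\lambda a_2},\qquad D(\beta\lambda)\ge\beta^{2N_\lambda/3}D(\lambda)\quad(\beta\ge1).\tag{3}$$

The last inequality uses $(1+\beta x)/(1+x)\ge\beta^{x/(1+x)}$, and the fact that the first term of $N_\lambda$ is at most $a_1N_\lambda$.

Where $v_j'x\ne0$, define

$$p_j(x)=\lambda\Big(\frac{S(x)^2}{v_j'x}\,v_j-Ax\Big),\qquad\theta_j(x)=S(x)\,\|p_j(x)+\lambda Ax\|.$$

Direct differentiation gives

$$\nabla Y_j=\pm\,p_j/\theta_j,\qquad x'p_j(x)=0.\tag{4}$$

Call a pair $(B,N)$ *admissible* if $B$ is diagonal, $0\prec B\preceq I$, $N\ge2$, $\operatorname{tr}(I-B)\le N$ and $\lambda\operatorname{tr}(AB)\le N$. Both $(I,\lambda)$ and $((I+\lambda A)^{-1},N_\lambda)$ are admissible. For such a pair, we measure the size of the gradient by

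$$\mathcal E_j(x)=p_j'Bp_j+\frac{(x'Bp_j)^2}{N+x'(I-B)x}.$$

For the pair $(I,\lambda)$, (4) gives $\mathcal E_j=\|p_j\|^2$.

### A.2 A lemma on crossings by random lines

The first lemma bounds the part of the layer where $\mathcal E_J$ is large. The bound does not depend on $q$.

**Lemma 3.** *Let $(B,N)$ be admissible, $\beta\ge1$, and $\omega(x)=S(x)(\alpha_0+\alpha_1\|Ax\|)$ with $\alpha_0,\alpha_1\ge0$. Let $E$ be the set where $v_J'x\ne0$, $|W|\le\epsilon$, $\mathcal E_J\ge N/\beta^2$ and $\theta_J\le\omega\sqrt{\mathcal E_J}$. Then*

$$\mathbb P[g\in E]\le C\beta\epsilon\sqrt N\,(\alpha_0+\alpha_1\|A\|_F).$$

*Proof.* Let $\tau=N^{-1/2}$. Draw $x_0\sim\mathcal N(0,I-\tau^2B)$ and $h\sim\mathcal N(0,B)$ independently, and put $x_s=x_0+sh$. Almost surely this line avoids the origin. For $s\in[\tau/2,\tau]$, set $r=\tau^2-s^2\le3/(4N)\le3/8$ and $y_s=x_s/\sqrt{1-r}$.

*Step 1: the line spends enough time in $E$.* The covariance of $y_s$ is $I+\frac r{1-r}(I-B)$. It dominates $I$ and has determinant at most $e^{6/5}$. Hence $y_s$ has density at least $\varphi/2$.

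Given $y_s=y$, the vector $h$ is Gaussian with mean $s\sqrt{1-r}\,B(I-rB)^{-1}y$ and covariance $B(I-\tau^2B)(I-rB)^{-1}\succeq B/2$. Write $p=p_J(y)$ and $\mu=\mathbb E[p'h\mid y_s=y]$. The identity

$$B=(1-r)B(I-rB)^{-1}+rB(I-B)(I-rB)^{-1}$$

gives

$$|y'Bp|\le2\sqrt N|\mu|+(p'Bp)^{1/2}\big(y'(I-B)y\big)^{1/2}.$$

By Cauchy–Schwarz,

$$\mathcal E_J(y)\le4\mu^2+2p'Bp\le4\,\mathbb E[(p'h)^2\mid y_s=y].$$

Let $\mathcal T$ be the set of $s\in[\tau/2,\tau]$ with $y_s\in E$ and $|p_J(y_s)'h|\ge\sqrt{\mathcal E_J(y_s)}/4$. By (G) and Fubini's theorem, its Lebesgue measure satisfies

$$\mathbb E|\mathcal T|\ge c\,\tau\,\mathbb P[g\in E].\tag{5}$$

Now $Y_j$ is homogeneous of degree zero and $p_j$ of degree one. So for $s\in\mathcal T$ and $J=J(x_s)$,

$$|p_J(x_s)'h|\ge u:=\frac{\sqrt N}{8\beta},\qquad|\nabla Y_J(x_s)'h|\ge\frac1{4\omega(y_s)}\ge\frac1{4\omega^*},\tag{6}$$

where $\omega^*=2(S(x_0)+S(h))(\alpha_0+\alpha_1\|Ax_0\|+\alpha_1\|Ah\|)$.

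*Step 2: each level is crossed few times.* Fix a level $w$, and let $\mathcal T_w=\{s\in\mathcal T:W(x_s)=w\}$. Take $s\in\mathcal T_w$ and hold $J=J(x_s)$ fixed. Then $t_J+w=Y_J(x_s)\ne0$.

Suppose $t_J+w<0$. The set of times $z$ at which $v_j'x_z\le(t_j+w)S(x_z)$ for all $j$ with $t_j+w<0$ is an interval, because $S$ is convex. It contains $s$, and $s$ is an endpoint because $\nabla Y_J(x_s)'h\ne0$. There are thus at most two such $s$.

Suppose $t_J+w>0$. Consider

$$f(z)=\frac\lambda2\Big(\frac{(v_J'x_z)^2}{(t_J+w)^2}-S(x_z)^2\Big).$$

It satisfies $f(s)=0$, $f'(s)=p_J(x_s)'h$ and $f''\ge-\kappa$, where $\kappa=\lambda S(h)^2$. If $f'(s)\ge u$, then $f>0$ on $(s,s+2u/\kappa)$. On that interval $v_J'x_z$ cannot vanish, so it stays positive and $W(x_z)>w$. Times of this kind are therefore at least $2u/\kappa$ apart. By symmetry, so are the times with $f'(s)\le-u$. Altogether,

$$\#\mathcal T_w\le4+\frac{\tau\kappa}{2u}=4+\frac{4\beta\kappa}N.$$

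*Step 3: conclusion.* The map $s\mapsto W(x_s)$ is Lipschitz on $[\tau/2,\tau]$, with derivative $\nabla Y_J(x_s)'h$ almost everywhere. By (6) and the one-dimensional area formula,

$$|\mathcal T|\le4\omega^*\int_{-\epsilon}^{\epsilon}\#\mathcal T_w\,dw\le32\,\epsilon\,\omega^*(1+\beta\kappa/N).$$

The vectors $x_0$ and $h$ have covariances at most $I$, and $\mathbb E\kappa\le N$. Hölder's inequality and (G) give $\mathbb E|\mathcal T|\le C\beta\epsilon(\alpha_0+\alpha_1\|A\|_F)$. Comparing with (5) proves the lemma. □

### A.3 A lemma on a single coordinate

The second lemma bounds the part of the layer where $\mathcal E_j$ is small. We drop the subscript $j$.

**Lemma 4.** *Let $\beta=e^9$. Take $(B,N)=((I+\lambda A)^{-1},N_\lambda)$ if $\lambda a_3\ge1$, and $(B,N)=(I,\lambda)$ otherwise. For every unit vector $v$ and interval $\mathcal I$,*

$$\mathbb P\big[Y(g)\in\mathcal I,\ \mathcal E(g)<N/\beta^2\big]\le C\,|\mathcal I|\,\Lambda(\lambda)D(\lambda)^{-1/2}.$$

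*Proof.* Let $E_0=\{\mathcal E<N/\beta^2\}$.

*Case 1: $\lambda a_3\ge1$.* Write $U=x'(I-B)x$. Since $\lambda/(1+\lambda a_1)\ge2$, we have $U\ge2S(x)^2$. On $E_0$,

$$(x-\beta p)'B(x-\beta p)\le x'Bx+2\sqrt{N(N+U)}+N\le\|x\|^2-U/2+4N.$$

For $\mu\in\mathbb R$, define

$$f_\mu(x)=(2\pi)^{-m/2}\exp(-\tfrac12\xi'B\xi),\qquad\xi=(I+\beta\lambda A)x-\beta\mu v.$$

The previous bound shows that

$$\varphi(x)\le e^{2N}e^{-S(x)^2/2}f_\mu(x)\quad\text{on }E_0,\quad\text{with }\mu=\lambda S(x)^2/v'x.\tag{7}$$

For fixed $\mu$, the function $f_\mu$ is $(\det H)^{-1/2}$ times a Gaussian density with covariance $H^{-1}$. Here $H$ is diagonal, with

$$H_i=\frac{(1+\beta\lambda a_i)^2}{1+\lambda a_i}\ge1+\beta\lambda a_i,$$

and $H_1$ is its largest entry. Under this Gaussian law, $v'x$ has density at most $\sqrt{H_1}$.

Write $x=\mathbb Ex+H^{-1/2}\zeta$ with $\zeta$ standard normal. Choose a plane $V$ in the span of the first three coordinates that is orthogonal to $H^{-1/2}v$. Condition on the projection of $\zeta$ onto $V^\perp$, which determines $v'x$. Then $S(x)^2$ is a quadratic polynomial on $V$, whose quadratic part has eigenvalues at least $\min_{i\le3}a_i/H_i\ge1/(4\beta^2\lambda)$. By (Q), its conditional density is at most $2\beta^2\lambda$. Hence the image of $f_\mu(x)\,dx$ under $\Psi(x)=(v'x,S(x)^2)$ has density at most

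$$K=2\beta^2\lambda\,D(\beta\lambda)^{-1/2}.$$

We must now let $\mu$ depend on $\Psi(x)$. The derivative of $\Psi$ has rank two outside a line. By the coarea formula, Lebesgue measure disintegrates into measures $\nu_{z,y}$ on the fibers $\Psi^{-1}(z,y)$. For almost every $(z,y)$, we have $\int f_\mu\,d\nu_{z,y}\le K$ for all rational $\mu$, and hence for all real $\mu$ by Fatou's lemma. Taking $\mu=\lambda y/z$ and using (7),

$$\mathbb P[Y(g)\in\mathcal I,\ g\in E_0]\le e^{2N}K\,|\mathcal I|\int_0^\infty\sqrt y\,e^{-y/2}\,dy.$$

By (3), $D(\beta\lambda)^{-1/2}\le e^{-3N}D(\lambda)^{-1/2}$ and $\lambda\le N(1+\lambda a_1)\le2N\Lambda(\lambda)$. Since $Ne^{-N}\le1$, the claim follows.

*Case 2: $\lambda a_3<1$.* Here $E_0=\{\|p\|<\sqrt\lambda/\beta\}$. The set $\{p=0\}$ lies in a line. By the coarea formula and (4), it suffices to bound

$$\int_\Gamma\frac{\theta}{\|p\|}\,\varphi,\qquad\Gamma=\{x:Y(x)=t,\ 0<\|p(x)\|<\sqrt\lambda/\beta\},$$

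where the integral is with respect to surface measure. By the symmetry $x\mapsto-x$, we may take $t>0$.

The surface $\Gamma$ lies on the boundary of the convex cone $\mathcal K=\{v'x\ge tS(x)\}$. Locally it is the zero set of $\frac\lambda2(S(x)^2-(v'x)^2/t^2)$, whose gradient there is $-p$. So the outer normal is $-p/\|p\|$. The second fundamental form is positive semidefinite, and it equals $\lambda A/\|p\|$ on $p^\perp\cap v^\perp$. By Courant–Fischer, the $i$-th largest principal curvature is at least $\lambda a_{i+2}/\|p\|$, for $i\le m-2$.

Consider the map $(x,u)\mapsto y=x-up/\|p\|$ on $\Gamma\times[\sqrt\lambda,2\sqrt\lambda]$. It is injective, because $x$ is the nearest point of $\mathcal K$ to $y$. For $i\ge3$ we have $\lambda a_i<1$, and $\sum_{i\ge3}a_i\ge1/3$. By Bernoulli's inequality, the Jacobian is therefore at least

$$\prod_{i\ge3}\Big(1+\frac{\lambda a_iu}{\|p\|}\Big)\ge\Big(1+\frac u{\|p\|}\Big)^{\lambda/3}\ge\beta^{\lambda/3-1}\frac{\sqrt\lambda}{\|p\|}.$$

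Since $x'p=0$, we have $\varphi(y)\ge e^{-2\lambda}\varphi(x)$. Also $1+S(x)\le3\sqrt\lambda\,(1+S(y))$. Integrating over the image of the map gives

$$4\ge\mathbb E(1+S(g))^2\ge\frac{e^{-2\lambda}\beta^{\lambda/3-1}}9\int_\Gamma\frac{(1+S)^2}{\|p\|}\,\varphi.$$

On $\Gamma$, $\theta\le S(\|p\|+\lambda\|Ax\|)\le\lambda(1+S)^2$. The integral of interest is thus at most $36\beta\lambda e^{-\lambda}\le Ce^{-\lambda/2}\le CD(\lambda)^{-1/2}$. □

### A.4 Proof of Lemma 2

Take $\lambda=3\lambda_d$. Then $\lambda\ge6$, $D(\lambda)\ge d^2$ and $\Lambda(\lambda)\le3\Lambda_d$. Up to a null set, three events cover $\{|W(g)|\le\epsilon\}$.

1. Suppose $\|p_J\|\ge\sqrt\lambda+\lambda\|Ag\|$. Then $\|p_J\|^2\ge\lambda$ and $\theta_J\le2S\|p_J\|$. Lemma 3, with the pair $(I,\lambda)$, $\beta=1$ and $\omega=2S$, bounds the probability by $C\epsilon\sqrt\lambda$.

2. Suppose $\|p_J\|<\sqrt\lambda+\lambda\|Ag\|$ and $\mathcal E_J\ge N/\beta^2$, with $(B,N)$ and $\beta$ as in Lemma 4. Then $\theta_J\le2S(\sqrt\lambda+\lambda\|Ag\|)$. Lemma 3, with $\alpha_0=2\beta\sqrt{\lambda/N}$ and $\alpha_1=2\beta\lambda/\sqrt N$, bounds the probability by $C\epsilon\Lambda(\lambda)$.

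3. Otherwise some $j$ satisfies $|Y_j-t_j|\le\epsilon$ and $\mathcal E_j<N/\beta^2$. Lemma 4 and a union bound give $Cq\epsilon\Lambda(\lambda)/d$.

Adding the three bounds proves the lemma. □

### A.5 Proof of Proposition 1

Diagonalizing $\Sigma$, write $Z=\psi OA^{1/2}g$, where $O$ has orthonormal columns. Then $\|Z\|=\psi S(g)$, and $b_l'Z=v_l'g$ for vectors with $\|v_l\|\ge\underline\sigma$. Put $t_l=\psi c_l/M$.

If $\|Z\|\le M$, then $F_R(X)=F_R(Z)$. Otherwise $F_R(X)=(M/\psi)W(g)$. By (N) and Lemma 2,

$$\mathbb P[|F_R(X)|\le\epsilon]\le C\frac\epsilon{\underline\sigma}\Big(\sqrt{\log d}+\frac\psi M\Lambda_d\Big).$$

The result follows from $\sqrt{\log d}\le\Lambda_d$. □

### A.6 Proof of Proposition 2

We first show that, under the conditions of Lemma 2,

$$\mathbb P\big[S(g)|W(g)|\le\epsilon\big]\le C\epsilon\Lambda_d/\sigma.\tag{8}$$

For $s>0$, tilting the law of $g$ by $e^{-sS^2/2}$ gives the law of $(I+sA)^{-1/2}g$. The normalizing constant is $\det(I+sA)^{-1/2}$. It is at most $(1+s/3)^{-3/2}$, because $\log(1+sa_i)\ge3a_i\log(1+s/3)$.

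Let $\nu=\sum_ia_i/(1+sa_i)\le1$. Under the tilted law, $W$ again has the form in Lemma 2, with

$$\tilde a_i=\frac{a_i}{\nu(1+sa_i)},\qquad\tilde v_j=\nu^{-1/2}(I+sA)^{-1/2}v_j,\qquad\|\tilde v_j\|\ge\frac{\sigma}{\sqrt{1+s/3}}.$$

The sequence $\tilde a_i$ is nonincreasing and $\tilde a_i/a_i$ is nondecreasing, so $\tilde a$ is majorized by $a$. Lemmas 1 and 2 give

$$\mathbb P\big[|W|\le\epsilon,\ S\le s^{-1/2}\big]\le e^{1/2}\,\mathbb E\big[e^{-sS^2/2}\mathbf 1\{|W|\le\epsilon\}\big]\le\frac{C\epsilon\Lambda_d}{\sigma(1+s/3)}.$$

The event in (8) is covered by $\{|W|\le\epsilon\}$ and the events $\{|W|\le2^{l+1}\epsilon,\ S\le2^{-l}\}$ for $l\ge0$. Summing the last bound over $s=4^l$ proves (8).

Now fix $R$ and $M$. Constraints with $c_l\ge M$ hold on the whole ball, and a constraint with $c_l<-M$ makes both probabilities zero. We may thus assume $|c_l|\le M$ for all $l$. Then $\Pi_Mz\in R$ if and only if

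$$G(z):=\max_l\Big(b_l'z-\frac{c_l}M(M\vee\|z\|)\Big)\le0,$$

and $G$ is 2-Lipschitz. The two probabilities therefore differ by at most

$$\mathbb P[\|\hat Z-Z\|>\delta]+\mathbb P[|G(Z)|\le2\delta].$$

In the notation of Appendix A.5, $G(Z)$ equals $F_R(Z)$ if $\|Z\|\le M$, and $S(g)W(g)$ otherwise. Applying (N) and (8) completes the proof. □

## B Proof of the lower bounds

### B.1 A lemma on pruned random half-spaces

**Lemma 5.** *Let $a_1\le1/3$ and $\lambda\ge6$. There are $q\le C^{N_\lambda}D(\lambda)^{1/2}$ vectors $v_j$ with $\|v_j\|\ge1$, and a closed interval $\mathcal I$ of length at most $C/\Lambda(\lambda)$, such that*

$$\mathbb P\Big[\max_jY_j(g)\in\mathcal I,\ \tfrac12\le S(g)\le100\Big]\ge c.$$

*Proof.* Write $B=(I+\lambda A)^{-1}$, $N=N_\lambda$, $\Lambda=\Lambda(\lambda)$ and $T=\sqrt\lambda$. Let

$$\mathcal G=\big\{x:\ \tfrac12\le S(x)\le100,\ \ \|Ax\|\ge\|A\|_F/2,\ \ x'(I-B)x\le100N\big\}.$$

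By (G), each of the two lower bounds holds for $g$ with probability at least $3/16$. Both events are increasing in the independent variables $g_i^2$, so they are positively correlated (Harris, 1960). Markov's inequality handles the two upper bounds, and we obtain $\mathbb P[g\in\mathcal G]\ge1/50$.

*Step 1: a large family with a concentrated maximum.* Let $\bar\Phi$ be the standard normal survival function, and let $L=\lceil1/\bar\Phi(T)\rceil\le CTe^{\lambda/2}$. Draw $w_1,\dots,w_L$ i.i.d. $\mathcal N(0,I_m)$, independently of $g$, and put $u=A^{1/2}g/S(g)$. Given $g$, the variables $\xi_l=w_l'u$ are i.i.d. standard normal. Since $\bar\Phi(T+1/T)\le\bar\Phi(T)/e$, their maximum $\xi$ lies in $[T,T+1/T]$ with probability at least

$$L(1-e^{-1})\bar\Phi(T)\big(1-\bar\Phi(T)\big)^{L-1}\ge(1-e^{-1})/4.$$

*Step 2: locating the maximizer.* Condition on $g\in\mathcal G$ and on the $\xi_l$, with $\xi\in[T,T+1/T]$. The maximizing vector is $w=\xi u+\zeta$, with $\zeta\sim\mathcal N(0,I-uu')$. Thus

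$$w'(I-B)w=\xi^2-\xi^2u'Bu-2\xi u'B\zeta+\zeta'(I-B)\zeta.$$

We bound the four terms in turn.

- $|\xi^2-\lambda|\le3$.
- Since $\lambda AB=I-B$, we have $\xi^2u'Bu\le2g'(I-B)g/S(g)^2\le CN$.
- $\mathbb E(\xi u'B\zeta)^2\le\xi^2u'Bu\le CN$.
- $\mathbb E\,\zeta'(I-B)\zeta\le N$.

Hence $\mathbb E|w'(I-B)w-\lambda|\le CN$. Moreover,

$$\mathbb E\|A^{1/2}w\|^2=\xi^2u'Au+1-u'Au\ge\frac{\lambda\|Ag\|^2}{S(g)^2}+\frac23\ge\frac{c\Lambda^2}\lambda.$$

By Markov's inequality and (G), there are universal constants $C_1\ge1$ and $c_1>0$ such that, with conditional probability at least $1/8$, the vector $w$ belongs to

$$\mathcal W=\big\{w:\ |w'(I-B)w-\lambda|\le C_1N,\ \ \|A^{1/2}w\|\ge c_1\Lambda/T\big\}.$$

Discard every $w_l$ outside $\mathcal W$. With probability at least a universal $c_2>0$, we then have $g\in\mathcal G$, and the maximum of $w_l'u$ over the retained vectors lies in $[T,T+1/T]$.

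*Step 3: few vectors are retained.* The likelihood ratio of $\mathcal N(0,I)$ to $\mathcal N(0,I+\lambda A)$ is $\det(I+\lambda A)^{1/2}e^{-w'(I-B)w/2}$. On $\mathcal W$ it is at most $\sqrt{\lambda D(\lambda)}\,e^{-\lambda/2+C_1N/2}$.

Under the second law, $w'(I-B)w$ is distributed as $\lambda S(g)^2$. By (Q), this variable has density at most $1/(2\lambda a_2)$. Using (3), the second law gives $\mathcal W$ probability at most

$$\min\Big\{1,\frac{C_1N}{\lambda a_2}\Big\}\le\frac{2C_1N}{1+\lambda a_2}\le\frac{3C_1N^2}\lambda.$$

Multiplying these two bounds by $L$ shows that the expected number of retained vectors is at most $CN^2e^{C_1N/2}D(\lambda)^{1/2}$.

By Markov's inequality and Fubini's theorem, some realization of the $w_l$ retains at most $2/c_2$ times that number, while the event in Step 2 has probability at least $c_2/2$ over $g$. Fix such a realization. For each retained vector, set $v_l=TA^{1/2}w_l/(c_1\Lambda)$. Then $\|v_l\|\ge1$ and $Y_l(g)=Tw_l'u/(c_1\Lambda)$. The lemma holds with $\mathcal I=[\lambda,\lambda+1]/(c_1\Lambda)$. □

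### B.2 Proof of Proposition 3

Let $\beta_0$ be a large universal constant. If $\lambda_d\ge6\beta_0$, apply Lemma 5 with $\lambda=\lambda_d/\beta_0$. By (3),

$$q\le C^{N_\lambda}\beta_0^{-N_\lambda/3}d\le d/2,$$

and $|\mathcal I|\le C/\Lambda_d$. If $\lambda_d<6\beta_0$, then $\Lambda_d\le C$. The same conclusions then hold with $v_1$ the first coordinate vector, $q=1$ and $\mathcal I=[-200,200]$.

Repeat vectors until there are exactly $d-m$ of them, and let $V$ be the matrix with rows $v_j'$. Choose $\psi\ge2\max_{t\in\mathcal I}|t|$ so large that $\psi^2A-V'V\succeq I$, and set

$$Z=\begin{pmatrix}Vg\\(\psi^2A-V'V)^{1/2}g\end{pmatrix}.$$

Then $\|Z\|=\psi S(g)$, the covariance of $Z$ has trace $\psi^2$ and spectrum $a$, and $\underline\sigma\ge1$. It suffices to prove both claims with $1$ in place of $\underline\sigma$.

For $\eta>0$, cover $\mathcal I$ by at most $1+|\mathcal I|/\eta$ intervals $(t-\eta,t]$ with $t\in\mathcal I$. For one of them, the event

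$$E_\eta=\Big\{t-\eta<\max_jY_j(g)\le t,\ \ \tfrac12\le S(g)\le100\Big\}$$

has probability at least $c\min\{1,\eta\Lambda_d\}$. Let $R=\{x:x_j\le Mt/\psi\text{ for all }j\le d-m\}$. On $E_\eta$ we have $\|Z\|\ge M$, so $X_j=MY_j(g)/\psi$ for $j\le d-m$. Hence $-M\eta/\psi<F_R(X)\le0$ on $E_\eta$. Taking $\eta=\epsilon\psi/M$ proves the first claim.

For the second claim, take $\eta=\delta/200$. Off $E_\eta$, let $\hat Z=Z$. On $E_\eta$, obtain $\hat Z$ by adding $\delta$ to a coordinate $J\le d-m$ that maximizes $Y_j(g)$. On that event $|(M\vee\|\hat Z\|)/\psi-S(g)|\le\delta/\psi$, and therefore

$$\hat Z_J>(t-\eta)S(g)+\delta\ge tS(g)+\frac\delta2\ge t\,\frac{M\vee\|\hat Z\|}\psi.$$

So on $E_\eta$ we have $\Pi_MZ\in R$ and $\Pi_M\hat Z\notin R$. It follows that $\rho_M(\hat Z,Z)\ge\mathbb P[E_\eta]$. □

## C Proof of Proposition 4

The unit sphere of $\mathbb R^k$ has an $\eta$-net of $d/(2k)$ points, with $\eta\le C_kd^{-1/(k-1)}$. By assumption, $\eta^2=o(n^{-1/2})$. Complete each point of the net to an orthonormal basis, and add the negatives of all the vectors. This gives $d$ unit vectors $v_j$, which form the rows of a matrix $V$ with $V'V=(d/k)I_k$ and $V'\mathbf 1=0$. For every $x\ne0$,

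$$1-\eta^2/2\le\max_jv_j'x/\|x\|\le1.\tag{9}$$

Let $\xi_i=Vg_i+\zeta_i\mathbf 1$, with all ingredients independent. Here $g_i\sim\mathcal N(0,I_k)$, and $\zeta_i$ equals $\pm1$ with probability $1/(2n)$ each and is zero otherwise. The coordinates of $\xi_i$ are uniformly sub-Gaussian, with variance $1+1/n$. The nonzero eigenvalues of $\Sigma$ are $d/k$, repeated $k$ times, and $d/n$. So the effective rank is at least $k$.

With $g\sim\mathcal N(0,I_k)$ and an independent $g_0\sim\mathcal N(0,1)$, we may write

$$\hat Z=Vg+n^{-1/2}\Big(\sum_i\zeta_i\Big)\mathbf 1,\qquad Z=Vg+n^{-1/2}g_0\mathbf 1.$$

Each vector is $Vg$ plus an independent shift whose sup norm has mean at most $n^{-1/2}$. Conditioning on the shift and applying (N) shows that their hyperrectangle probabilities differ by $O(\sqrt{\log d/n})$, which tends to zero.

For the projections, put $T(z)=\sqrt{d/k}\,\max_j(\Pi_Mz)_j/M$. Since $M=o(\sqrt d)$, the constraint binds for both vectors with probability tending to one. All the $\zeta_i$ vanish with probability tending to $1/e$. By (9),

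$$\liminf_n\mathbb P\big[1-\eta^2<T(\hat Z)\le1\big]\ge1/e.$$

On the other hand, when the constraint binds,

$$T(Z)=\frac{\max_jv_j'g+n^{-1/2}g_0}{(\|g\|^2+kg_0^2/n)^{1/2}}.$$

By (9), $\sqrt n\,(T(Z)-1)$ converges in probability to $g_0/\|g\|$, which has no atoms. Hence $\mathbb P[1-\eta^2<T(Z)\le1]\to0$.

The event $\{1-\eta^2<T\le1\}$ is the difference of two nested hyperrectangle events for the projected vector. For at least one of them, the two probabilities differ by at least $1/(2e)-o(1)$. □
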